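\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Nonlinear Matching with Exponentially Large Multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berstein and Onn gave a randomized algorithm for optimizing any function of a
fixed number of unary weights over bipartite perfect matchings. We extend their
theorem to $b$-matchings in arbitrary graphs, with $b$ encoded in binary. The
set of attainable weight vectors can then be exponentially large. We partition
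it, in randomized polynomial time, into polynomially many intersections of a
polytope with a lattice coset. This yields exact convex minimization, an
approximation scheme for polynomial objectives, and exact counting of Pareto
optimal vectors. No randomness is needed if the multiplicities share a large even
divisor. For totally unimodular systems, where the problem is NP-hard, we give an
exact deterministic algorithm whose mean running time is polynomial on every cube
of right-hand sides whose side exceeds a polynomial threshold.
\end{abstract}

\section{Introduction}

Let $G$ be a loopless graph with $n$ vertices and $m$ edges, and let $A$ be its
incidence matrix. For a vector $b\in\N^n$ of {\em multiplicities}, put
$$P:=\{x\in\R^m: Ax=b,\ x\geq0\},\qquad S:=P\cap\Z^m .$$
The points of $S$ are the perfect $b$-matchings of $G$. Our subject is the
following problem.

\vskip.2cm\noindent
{\bf Nonlinear $b$-Matching.} The input consists of $G$, the vector $b$ in
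binary, a weight matrix $w\in\Z^{d\times m}$, and a function $f:\R^d\to\R$.
The task is to minimize or maximize $f(wx)$ over $x\in S$.

\vskip.2cm\noindent
We write $\Delta:=\max(1,\max|w_{k,e}|)$ and call $Y:=\{wx:x\in S\}$ the
{\em image}. The number $d\geq1$ of weight functions is fixed throughout.

The case $G=K_{N,N}$, $b={\bf 1}$ is the nonlinear bipartite matching problem of
Berstein and Onn \cite{BO}. They assume that $f$ is given by a {\em comparison
oracle}, which decides whether $f(y)\leq f(y')$ for $y,y'\in\Z^d$. In time
polynomial in $N$ and $\Delta$, they maximize convex functions deterministically
\cite[Theorem 1.1]{BO} and optimize arbitrary functions by a randomized algorithm
\cite[Theorem 1.2]{BO}.

A $b$-matching is a perfect matching of the graph with $b_v$ copies of each
vertex $v$. On that graph their algorithms need time exponential in the bit size
of $b$. For convex maximization this can be avoided, because $\conv Y$ has few
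vertices \cite{OR,ORz}. Other objectives depend on all of $Y$, which can have
exponentially many points and need not contain all integer points of its convex
hull.

We show that $Y$ nevertheless has a short exact representation. A {\em piece} is
a set $C\cap(a+\Lambda)$, where $C\subseteq\conv Y$ is a rational polytope,
$a\in\Z^d$, and $\Lambda$ is a sublattice of $\Z^d$ of any rank.
A {\em description} of $Y$ is a list of pairwise disjoint pieces whose union is
$Y$. Unless stated otherwise, {\em polynomial time} means polynomial in
$n,m,\Delta$ and the bit size of $b$, with each oracle query counted as one step.
Randomized algorithms succeed with probability at least $1/2$.

\begin{theorem}\label{Image}
For fixed $d$, a description of the image $Y$ of the perfect $b$-matchings of any
graph can be computed in randomized polynomial time. The number of its pieces is
bounded by a polynomial in $n,m,\Delta$, independently of $b$. For any given
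$y\in Y$, a point $x\in S$ with $wx=y$ can be found in randomized polynomial time.
\end{theorem}

So for every objective, the problem reduces to polynomially many integer programs
in at most $d$ variables. Our second theorem collects the consequences.

\begin{theorem}\label{Optimize}
For fixed $d$ there are randomized algorithms for the following tasks over the
perfect $b$-matchings of any graph.
\begin{enumerate}
\item Optimizing an arbitrary $f$ given by a comparison oracle, in polynomial time
multiplied by $|Y|+1$.
\item Minimizing or maximizing a convex $f$ given by a comparison oracle, exactly,
in polynomial time.
\item Maximizing within a factor $1-\varepsilon$ an integer polynomial $f$ of fixed
degree that is nonnegative on $\conv Y$, in time polynomial also in
$1/\varepsilon$ and the bit size of $f$.
\item Counting the points of $Y$, and its Pareto minimal points, in polynomial time.
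\end{enumerate}
\end{theorem}

For $b={\bf 1}$ we have $|Y|\leq(n\Delta+1)^d$, so part 1 contains
\cite[Theorem 1.2]{BO}. The dependence on $|Y|$ in part 1 is necessary
(Proposition \ref{Hard}). Parts 2--4 are polynomial however large $Y$ is.

The last two theorems remove the randomness in two regimes. In both, the weights
are arbitrary unary weights.

\begin{theorem}\label{Divisible}
For fixed $d$ there is a threshold $q_0$, polynomial in $n,m,\Delta$, with the
following property. Suppose that for some integer $q>q_0$ all multiplicities are
divisible by $2q$, or that $G$ is bipartite and all are divisible by $q$. Then
Theorem \ref{Image} and parts 1--3 of Theorem \ref{Optimize} hold with
deterministic algorithms.
\end{theorem}

In the next theorem $A$ is any totally unimodular $n\times m$ matrix of rank $n$
such that $Ax=0$, $x\geq0$ forces $x=0$. The sets $P,S,Y$ are defined as before,
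for $b\in\Z^n$. A connected bipartite graph gives such a matrix after one
redundant row is deleted. A {\em cube of side $\sigma$} is any set
$b^0+\{1,\dots,\sigma\}^n$ with $b^0\in\Z^n$.

\begin{theorem}\label{Perturbed}
For fixed $d$ there are a threshold $\sigma_0$, polynomial in $n,m,\Delta$, and
deterministic algorithms for the following tasks, which are correct for all such
$A$ and all $w,b$. The time bounds hold for every cube $\mathcal B$ of side at
least $\sigma_0$, where $\beta:=\max_{b\in\mathcal B}\|b\|_1$.
\begin{enumerate}
\item Computing a description of $Y$, and a preimage in $S$ of a given $y\in Y$.
The running time for the worst $y$, averaged over $b\in\mathcal B$, is polynomial
in $n,m,\Delta,\log\beta$.
\item Given also costs $c\in\Z^m$ in binary, computing for every $y\in Y$ a
minimizer of $cx$ over $\{x\in S:wx=y\}$. The running time, averaged over
$b\in\mathcal B$, is polynomial in $n,m,\Delta,\beta$ and the bit size of $c$.
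\end{enumerate}
\end{theorem}

The first part carries parts 1--3 of Theorem \ref{Optimize} over to totally
unimodular systems, deterministically and in the mean. The second allows one to
minimize $f(cx,wx)$ for any $f$ that is given by a comparison oracle and is
nondecreasing in its first argument. Theorems \ref{Divisible} and \ref{Perturbed}
give no polynomial bound for $b={\bf 1}$, so they do not settle the deterministic
complexity of exact matching.

Section 2 reviews earlier work and the limits of the problem. Section 3 reduces
the computation of a description to polynomially many membership tests. Section 4
carries out these tests with randomness and proves Theorems \ref{Image} and
\ref{Optimize}. Section 5 carries them out deterministically and proves Theorems
\ref{Divisible} and \ref{Perturbed}.

\section{Related Problems and Intractability}

The underlying decision problem is the following.

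\vskip.2cm\noindent
{\bf Membership.} Given $A,b,w$ and $y\in\Z^d$, decide whether $y\in Y$.

\vskip.2cm\noindent
For graphs with $b={\bf 1}$ this is the exact matching problem. It has randomized
polynomial algorithms \cite{MVV,CGM}, which extend to unary $b$. Lassota and
Ligthart \cite{LL} solve membership for binary $b$ in randomized polynomial time,
also with a unary linear objective, and note that the case of a binary objective
is open. Theirs is the closest earlier result. It concerns one point $y$, whereas
Theorem \ref{Image} determines all of $Y$ at once.

On the deterministic side, a preprint of Du \cite{Du} claims a polynomial
algorithm for bipartite exact matching. Goel \cite{Goel} derives time
$2^{n^{o(1)}}$ for general graphs from recently announced lower bounds for the
permanent. We use neither result. Our reduction to exact matching is deterministic
and preserves bipartiteness, so any such algorithm can be substituted in the proof
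of Theorem \ref{Image}.

For nonlinear objectives, the randomized algorithm of \cite{BO} was extended to
the intersection of two linear matroids in \cite{BLOW}, where the image still has
polynomial size. With binary right-hand sides, convex maximization over totally
unimodular systems is treated in \cite{ORz}, and Graver basis methods minimize
$f(wx)$ over suitable systems when $f$ is {\em separable} convex \cite{Onn}.
Dadush, L\'eonard, Rohwedder and Verschae \cite{DLRV} combine proximity with
integer optimization in low dimension to handle nonseparable $f$ when the feasible
set is a box. We use the same combination.

Periodicity of integer programs in the right-hand side goes back to Gomory
\cite{Gom}; see \cite{Lig} for a recent development. Short representations of
images are known when the total number of variables is fixed \cite{BW}, which
allows counting Pareto optima in that case \cite{DHK}. They are also known for
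Parikh images of automata over a fixed alphabet \cite{KT}. We know of no earlier
representation of polynomial size for $b$-matchings or transportation problems,
and no earlier polynomial algorithm for nonseparable convex minimization over them.

\begin{proposition}\label{Hard}\quad
\begin{enumerate}
\item Optimizing an arbitrary $f$ given by a comparison oracle requires
$\Omega(|Y|)$ queries, even with randomness. Already for $G=K_{2,2}$ and
$d=\Delta=1$, this can be exponential in the bit size of $b$.
\item For $d=2$, $\Delta=1$ and convex $f$, the minimizer over $Y$ can be
exponentially far from the minimizer over $\conv Y$.
\item For the matrices of Theorem \ref{Perturbed}, membership is NP-complete even
when $d=2$ and $b,w$ have entries in $\{0,1\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $f$ be the indicator of a uniformly random point of $Y$. A query reveals
nothing unless it involves this point, so $t$ queries find the maximizer with
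probability at most $(2t+1)/|Y|$. In $K_{2,2}$, give all vertices multiplicity
$U$, one edge weight $1$, and the other edges weight $0$. Then $Y=\{0,\dots,U\}$.

2. Two disjoint copies of this graph give $Y=\{0,\dots,U\}^2$. Let $U\geq2$ and
$$f(y):=U\,|(U-1)y_1-Uy_2-1|+y_1 .$$
The minimizer over $\conv Y$ is $(1/(U-1),0)$. On $Y$ the first term vanishes only
at $(U-1,U-2)$ and is at least $U$ elsewhere, so this point is the minimizer
over $Y$.

3. Given a simple graph, take nonnegative variables for its vertices and edges,
with $x_v\leq1$, and $x_e\leq x_v$ whenever $v\in e$. With slack variables this is
a totally unimodular system of the required form. Put
$wx:=(\sum_v x_v,\sum_e x_e)$. Then $(k,\binom k2)\in Y$ if and only if the graph
has a clique of size $k$.
\end{proof}

Part 2 shows that a search around the continuous optimum cannot prove Theorem
\ref{Optimize}. Part 3 shows that the mean in Theorem \ref{Perturbed} cannot be
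replaced by the maximum unless P=NP. Fixed $d$ and unary weights are already
needed when $b={\bf 1}$, by \cite[Proposition 2.2]{BO}.

\section{Decomposition of the Image}

In this section $A$ is the incidence matrix of a graph or a matrix as in Theorem
\ref{Perturbed}. In either case, linear functions can be optimized over $S$, and
emptiness detected, in polynomial time \cite{Sch}. We assume $S\neq\emptyset$.
Put
$$H:=2n\Delta,\qquad K:=(2dH+1)^d,\qquad \Gamma:=2nmK .$$
These numbers are polynomial in $n,m,\Delta$.

A sum of vectors is {\em conformal} if no two summands have opposite signs in any
coordinate. A {\em circuit} of a matrix is a nonzero integer kernel vector with
minimal support and coprime entries. Every rational kernel vector is a conformal
positive combination of at most $m$ circuits. Such a combination is found in
polynomial time: find a circuit with compatible signs and support by linear
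programming, subtract a multiple of it that shrinks the support without reversing
any sign, and repeat.

An {\em alternating walk} in a graph is a closed walk of even length whose steps
are marked $+$ and $-$ in turn. Its vector counts the uses of each edge with these
signs, and lies in $\ker A$.

The first three lemmas are known in substance. We prove them in the form we need.

\begin{lemma}\label{Short}
Every integer $z\in\ker A$ is a conformal sum of nonzero integer vectors
$g\in\ker A$ with $\|g\|_1\leq2n$, and hence $\|wg\|_\infty\leq H$. For a graph,
these can be taken to be vectors of alternating walks of length at most $2n$ whose
$-$ steps use only edges with $z_e<0$.
\end{lemma}

\begin{proof}
A circuit of a totally unimodular matrix has at most $n+1$ nonzero entries, all
$\pm1$. Subtract one with compatible signs and support from $z$, and use induction.

For a graph, take $|z_e|$ copies of each edge $e$, marked with the sign of $z_e$.
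At each vertex, pair the positive copies with the negative ones. This partitions
the copies into alternating walks. A walk of length greater than $2n$ leaves some
vertex twice with the same sign, and can be split there into two alternating walks.
\end{proof}

The next lemma combines the rounding argument of \cite{CGST} with the Steinitz
lemma, as in \cite{EW} and \cite[Corollaries 14 and 15]{LL}. The Steinitz lemma
\cite{GS} states that vectors in $\R^d$ of norm at most $H$ with sum zero can be
ordered so that all partial sums have norm at most $dH$.

\begin{lemma}\label{Proximity}
Let $x\in\Z^m$ and $\xi\in\Q^m$ satisfy $Ax=A\xi$ and $wx=w\xi$; no signs are
assumed. In time polynomial also in their bit sizes, one can find $x'\in\Z^m$ with
$Ax'=Ax$, $wx'=wx$ and $\|x'-\xi\|_\infty\leq\Gamma$, such that each $x'_e$ lies
between $\xi_e$ and $x_e$.
\end{lemma}

\begin{proof}
Let $h$ be a circuit of $\binom Aw$, and write $h=g_1+\dots+g_t$ by Lemma
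\ref{Short}. The vectors $wg_i$ sum to zero, so they can be ordered with all
partial sums in $[-dH,dH]^d$. If $t>K$, two of the partial sums of lengths
$0,\dots,t-1$ coincide. Then a nonempty proper subsum of the $g_i$ is an integer
kernel vector of $\binom Aw$. By conformality and minimality of the support it
equals $\theta h$ with $0<\theta<1$, contradicting coprimality. Hence $t\leq K$
and $\|h\|_1\leq2nK$.

Now write $x-\xi=\sum_i\alpha_ih_i$ conformally, with at most $m$ circuits $h_i$
of $\binom Aw$ and $\alpha_i>0$. The vector
$$x':=x-\sum_i\lfloor\alpha_i\rfloor h_i
=\xi+\sum_i(\alpha_i-\lfloor\alpha_i\rfloor)h_i$$
has all the stated properties.
\end{proof}

The third lemma is the edge-direction argument of \cite{OR,ORz}.

\begin{lemma}\label{Hull}
From $d$ and $H$ alone one can compute, in polynomial time, a set
$\mathcal N\subset\Z^d$ with the following property. If $x^\nu$ maximizes
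$\nu\cdot wx$ over $S$ for each $\nu\in\mathcal N$, then
$\conv Y=\conv\{wx^\nu:\nu\in\mathcal N\}$.
\end{lemma}

\begin{proof}
Consider the hyperplanes through the origin orthogonal to the nonzero integer
vectors in $[-H,H]^d$. Since $d$ is fixed, their complement has polynomially many
regions, and we can compute a set $\mathcal N$ with one integer point in each.

Let $[wx,wx']$ be an edge of $\conv Y$, with $x,x'\in S$, and let the functional
$\mu$ be maximized exactly on this edge. Write $x'-x=\sum g_i$ by Lemma
\ref{Short}. Conformality gives $x+g_i\in S$, so $\mu\cdot wg_i\leq0$. These
numbers sum to zero, so all vanish, and each $wx+wg_i$ lies on the edge. Some
$wg_i$ is nonzero, so the edge is orthogonal to one of our hyperplanes.

The functionals maximized only at a given vertex are those that strictly decrease
along all its edges. This nonempty open set therefore contains a whole region,
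and with it a point of $\mathcal N$.
\end{proof}

Fix such points $x^\nu$. We use them to lift all of $\conv Y$ into $P$.
Triangulate $\conv Y$ with vertices among the $wx^\nu$, keeping one preimage
$x^\nu$ for each vertex. If $y=\sum\lambda_\nu wx^\nu$ in barycentric coordinates
of a simplex, put
$$\xi(y):=\sum\lambda_\nu x^\nu .$$
Then $\xi(y)\in P$ and $w\xi(y)=y$, and $\xi$ is affine on each simplex. One of the
$\lambda_\nu$ is at least $1/(d+1)$, so
\begin{equation}\label{Dominate}
\text{for every $y\in\conv Y$ there is $\nu\in\mathcal N$ with }\
x^\nu\leq(d+1)\,\xi(y).
\end{equation}

A {\em cell} with {\em free set} $F\subseteq\{1,\dots,m\}$ is a nonempty set of
the form
$$C=\{y\in\operatorname{relint}\tau:\ \xi_e(y)>\Gamma\ \text{for } e\in F,\ \
\xi_e(y)\leq\Gamma\ \text{for } e\notin F\},$$
where $\tau$ is a simplex of the triangulation, of any dimension. The cells
partition $\conv Y$. There are at most $(|\mathcal N|+1)^{d+1}$ simplices, and each
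is cut by $m$ affine functions into $O(m^d)$ cells. In fixed dimension the
triangulation and the cells can be computed in polynomial time.

Within a cell, the sign constraints on the free set can be dropped, as in
Gomory's group relaxation \cite{Gom}.

\begin{lemma}\label{Relax}
Let $y$ be an integer point of a cell with free set $F$. Then $y\in Y$ if and only
if the system
\begin{equation}\label{Relaxed}
Ax=b,\qquad wx=y,\qquad x\in\Z^m,\qquad x_e\geq0\ \text{ for } e\notin F
\end{equation}
has a solution. Any solution can be turned in polynomial time into a point
$x'\in S$ with $wx'=y$ and $\|x'-\xi(y)\|_\infty\leq\Gamma$.
\end{lemma}

\begin{proof}
A preimage of $y$ in $S$ solves (\ref{Relaxed}). Conversely, apply Lemma
\ref{Proximity} to a solution $x$ and to $\xi(y)$. For $e\notin F$, the entry
$x'_e$ lies between two nonnegative numbers. For $e\in F$ we have
$x'_e\geq\xi_e(y)-\Gamma>0$.
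\end{proof}

To a cell $C$ with free set $F$ we attach the lattice
$$\Lambda_F:=\{wz:\ z\in\Z^m,\ Az=0,\ \supp z\subseteq F\},$$
which is computable by Hermite normal forms. We also attach to it a point
$x^C$ among the $x^\nu$, obtained by applying (\ref{Dominate}) to some point
of $C$. It satisfies
\begin{equation}\label{Anchor}
0\leq x^C_e\leq(d+1)\Gamma\qquad\text{for } e\notin F .
\end{equation}

\begin{lemma}\label{Cosets}
The set $Y\cap C$ is a union of sets $C\cap(wx^C+v+\Lambda_F)$ with $v\in\Z^d$ and
$\|v\|_\infty\leq(d+1)m\Gamma H$.
\end{lemma}

\begin{proof}
Let $y\in Y\cap C$. By Lemma \ref{Relax} there is $x\in S$ with $wx=y$ and
$x_e\leq2\Gamma$ for all $e\notin F$.

Suppose $y'\in C$ and $y'=y+wz$, with $z$ as in the definition of $\Lambda_F$. Then
$x+z$ solves (\ref{Relaxed}) for $y'$, so $y'\in Y$. Thus
$C\cap(y+\Lambda_F)\subseteq Y$.

It remains to locate this coset. Write $x-x^C=\sum g_i$ by Lemma \ref{Short}.
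By (\ref{Anchor}) we have $\sum_{e\notin F}|x_e-x^C_e|\leq(d+1)m\Gamma$. Since the
sum is conformal, at most $(d+1)m\Gamma$ of the $g_i$ have a nonzero entry outside
$F$. Let $v$ be the sum of their weights $wg_i$. All other $wg_i$ lie in
$\Lambda_F$, so $y\in wx^C+v+\Lambda_F$, and $\|v\|_\infty\leq(d+1)m\Gamma H$.
\end{proof}

A {\em test} receives an integer point $y\in\conv Y$, and either returns $x\in S$
with $wx=y$ or reports that $y\notin Y$.

\begin{proposition}\label{Reduction}
For any choice of the maximizers $x^\nu$, a description of $Y$ can be computed by
a deterministic polynomial time algorithm that calls tests. The numbers of tests
and of pieces are bounded by a polynomial in $n,m,\Delta$.
\end{proposition}

\begin{proof}
Write each cell $C$ by constraints with integer coefficients, and replace every
strict inequality $a\cdot y<\alpha$ by $a\cdot y\leq\alpha-1$. This gives a
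polytope $C'\subseteq C$ with the same integer points. List the cosets allowed by
Lemma \ref{Cosets}, without repetition. For each coset, use Lenstra's algorithm
for integer programming in fixed dimension \cite{Len} to find a point of the coset
in $C'$, if there is one, and test that point. Keep the intersection of $C'$ with
the coset exactly when the point lies in $Y$.

The sets kept are disjoint, and by Lemma \ref{Cosets} their union is $Y$. The
bounds on the numbers of cells and cosets do not involve $b$.
\end{proof}

\begin{example}
Take two disjoint copies of $K_{2,2}$, with all multiplicities equal to a large
integer $U$. Let $d=1$. Give weight $3$ to one edge of the first copy, weight $5$
to one edge of the second, and weight $0$ to the rest. Then
$Y=\{3i+5j:0\leq i,j\leq U\}$ consists of the integers in $[0,8U]$ other than
$1,2,4,7$ and their reflections in $4U$. In $\xi(y)$ each weighted edge carries
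$y/8$. On the middle cell $8\Gamma<y<8(U-\Gamma)$ all edges are free and
$\Lambda_F=\Z$, so one test settles the whole cell. On the remaining cells
$\Lambda_F=\{0\}$, and their $O(\Gamma)$ integer points are tested one by one.
\end{example}

\section{Randomized Nonlinear Optimization}

Here $A$ is the incidence matrix of a graph. We use the following result
\cite{MVV,CGM}. Given a graph with unary integer edge weights and a target, a
randomized polynomial time algorithm finds a perfect matching of exactly the
target weight with probability at least $1/2$, whenever one exists. The next lemma
is a case of \cite[Theorem 3]{LL}.

\begin{lemma}\label{RandomTest}
A test can be performed in randomized polynomial time. The only possible error is
a false report that $y\notin Y$.
\end{lemma}

\begin{proof}
Let $\xi:=\xi(y)$ and $l_e:=\max(0,\lceil\xi_e-\Gamma\rceil)$, so that
$0\leq\xi_e-l_e\leq\Gamma$. By Lemma \ref{Relax}, $y\in Y$ if and only if $y$ has
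a preimage $x\in S$ with $x\geq l$. Equivalently, there is a perfect $b'$-matching
of weight $y'$, where $b':=b-Al=A(\xi-l)$ and $y':=y-wl=w(\xi-l)$.

Replace each vertex $v$ by $b'_v$ copies, and each edge by all edges between the
copies of its ends, with the same weight. The new graph has at most $2m\Gamma$
vertices, and its perfect matchings project onto the perfect $b'$-matchings. Their
weights, and $y'$, lie in $[-m\Gamma\Delta,m\Gamma\Delta]^d$. Reading the $d$
coordinates as digits in base $2m\Gamma\Delta+1$ gives an equivalent problem with
one weight function of polynomial magnitude. Apply the cited algorithm and verify
its output.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Image}]
Compute the $x^\nu$ by a weighted $b$-matching algorithm, and run Proposition
\ref{Reduction} with the tests of Lemma \ref{RandomTest}. A preimage of a given
$y\in Y$ takes one more test. If there are $t$ tests in all, repeating each
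$O(\log(t+1))$ times makes the total error probability smaller than any desired
constant.
\end{proof}

For Theorem \ref{Optimize} we need three results in fixed dimension $r$.
\begin{itemize}
\item A convex function given by a comparison oracle on $\Z^r$ can be minimized
over the integer points of a ball of radius $\rho$ in time polynomial in
$\log\rho$ \cite{VGZC}.
\item Maximizing an integer polynomial of fixed degree over the integer points of
a rational polytope on which it is nonnegative admits a fully polynomial
approximation scheme \cite{DHKW}.
\item The integer points of a rational polytope can be counted in polynomial
time \cite{Bar}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{Optimize}]
Compute a description. By choosing a lattice basis, write each piece as the image
of $D\cap\Z^r$ under an injective integer affine map $\varphi$, where $D$ is a
rational polytope and $r\leq d$. In parts 1--3 we solve the problem on each piece,
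select the best answer, and recover a preimage in $S$.

1. List the points of each piece by recursive bisection of a bounding box,
discarding empty parts by Lenstra's algorithm. This takes polynomial time per
point. Then compare the points.

2. For maximization it suffices to compare the points $wx^\nu$ of Lemma
\ref{Hull}. For minimization, describe $D$ by inequalities with integer
coefficients, and let $p(z)$ be the largest violation of one of them, or $0$ if
$z\in D$. The function $f(\varphi(z))+\mu p(z)$ is convex for all $\mu>0$. Apply
\cite{VGZC} to it on a ball containing $D$. The time bound of that algorithm
confines its queries to a finite set independent of $\mu$. For large $\mu$, the
function orders this set and the integer points of the ball lexicographically by
$(p(z),f(\varphi(z)))$. So we can answer all queries without knowing $\mu$, and the
output minimizes $f$ on the piece.

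3. Apply \cite{DHKW} to $f\circ\varphi$ on $D$.

4. The pieces are disjoint, so \cite{Bar} gives $|Y|$. Two points of $Y$ differ in
each coordinate by at most $U:=\Delta\|b\|_1$. Add to $G$ disjoint copies of
$K_{2,2}$, one for each $k=1,\dots,d$, with all multiplicities $U$. In the $k$th
copy give one edge the unit weight vector ${\bf e}_k$ and the others weight zero.
The new image is $Y^+=Y+\{0,\dots,U\}^d$, and we compute its description too.

A point of $Y$ fails to be Pareto minimal exactly when it lies in $Y^++{\bf e}_k$
for some $k$. By inclusion and exclusion it suffices to count $2^d$ intersections,
each of at most $d+1$ described sets. Each is a disjoint union of polynomially many
intersections of pieces. An intersection of pieces is empty or is again a polytope
intersected with a lattice coset, so \cite{Bar} applies.
\end{proof}

Apart from the tests, parts 1--3 of this proof are deterministic and do not use
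the graph. They therefore apply in the settings of the next section as well.

\section{Deterministic Nonlinear Optimization}

\subsection{Divisible multiplicities}

When the multiplicities have a large common divisor, the constraints of
(\ref{Relaxed}) other than $wx=y$ describe the integer points of a translated cone.
Alternating walks can then be combined without regard to overlaps.

\begin{proof}[Proof of Theorem \ref{Divisible}]
Put $q_0:=(d+1)\Gamma$. For integer multiplicities the vertices of $P$ are
half-integer, and they are integer if $G$ is bipartite \cite{Sch}. By scaling,
under our hypothesis all vertices of $P$ lie in $q\Z^m$. So we may choose each
$x^\nu$ to be an optimal vertex of $P$. By Proposition \ref{Reduction} it remains
to perform a test deterministically.

Let $y$ be an integer point of a cell $C$ with free set $F$. Since $q>q_0$,
inequality (\ref{Anchor}) gives $x^C_e=0$ for $e\notin F$. The substitution
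$x=x^C+z$ turns (\ref{Relaxed}) into
$$wz=y-wx^C,\qquad
z\in Z:=\{z\in\Z^m:\ Az=0,\ z_e\geq0\text{ for }e\notin F\}.$$
Consider the alternating walks of length at most $2n$ whose $-$ steps all use
edges of $F$. Their vectors lie in $Z$, and by Lemma \ref{Short} they generate $Z$
under addition. The set $\Omega\subseteq[-H,H]^d$ of their weights can be computed,
with a witness for each weight, by dynamic programming. A state consists of the
initial vertex, the current vertex, the number of steps taken, and the weight so
far.

We must now write $y-wx^C$ as a nonnegative integer combination of $\Omega$, or
decide that this is impossible. An integer program with a fixed number of
equations, nonnegative variables, unary coefficients and a binary right-hand side
is solvable in polynomial time \cite{EW,JR}. A solution yields $z$, and Lemma
\ref{Relax} turns $x^C+z$ into a preimage of $y$ in $S$.
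\end{proof}

\subsection{Perturbed multiplicities}

From now on $A$ is as in Theorem \ref{Perturbed}. Put
$$L:=2m\Gamma+1,\quad T:=(d+1)m\Gamma,\quad s:=2mL,\quad
\sigma_0:=2(n+d)\,m\Delta s\,(T+1).$$
We first show that a test is fast when the columns of the large entries of $\xi$
have nearly full rank.

\begin{lemma}\label{Local}
Let $\xi\in P$ be rational with $y:=w\xi\in\Z^d$, and let $c\in\Z^m$. Suppose that
the columns $A_e$ with $\xi_e>m\Gamma$ have rank $n-k$. Let $S'$ be the set of
$x\in S$ with $wx=y$ and $\|x-\xi\|_\infty\leq\Gamma$. One can either determine that
$S'=\emptyset$, or find $x\in S$ with $wx=y$ and $cx\leq cx'$ for all $x'\in S'$.
The time is $L^k$ times a polynomial in $n,m,\Delta$ and the bit sizes of
$b,c,\xi$.
\end{lemma}

\begin{proof}
Let $B$ index $n-k$ independent columns among those with $\xi_e>m\Gamma$, and let
$E$ be its complement. Complete $A_B$ by unit vectors to a nonsingular matrix $V$.
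Since $(A\ I)$ is totally unimodular, $V^{-1}$ is integer and $V^{-1}A$ has entries
in $\{0,\pm1\}$. Multiplication by $V^{-1}$ turns $Ax=b$ into
$$x_B=b'-A'x_E,\qquad A''x_E=b'',$$
where $A''$ has $k$ rows.

Let $x_E$ be a nonnegative integer vector with $A''x_E=b''$ and
$\|x_E-\xi_E\|_\infty\leq\Gamma$. The corresponding $x_B$ is integer and within
$m\Gamma$ of $\xi_B$ in each coordinate, hence nonnegative. So $x\in S$. Every
point of $S'$ arises in this way.

Eliminate $x_B$ from $cx$ and from $wx=y$. The latter becomes $d$ equations with
coefficients of absolute value at most $(n+1)\Delta$. Minimize the cost over the
vectors $x_E$ above by dynamic programming, one variable at a time, recording the
partial sums of the $k+d$ equations. Each variable takes at most $2\Gamma+1$
values. At each stage, each of the first $k$ partial sums takes at most $L$ values,
and each of the other $d$ takes at most $(n+1)\Delta L$ values.
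\end{proof}

Next we show that a large rank defect is rare. Let $M$ be $A$ or $\binom Aw$, and
fix $c\in\Z^m$. For a right-hand side $r$ for which the polytope
$\{x\geq0:Mx=r\}$ is nonempty, let $x(r)$ be its lexicographically smallest point
among those minimizing $cx$. This is a vertex, and it is computable by $m+1$ linear
programs.

\begin{lemma}\label{Basis}
For every feasible $r$ there is a set $B(r)$ indexing a basis of the column space
of $M$ such that $x(r+Mt)=x(r)+t$ for all $t\geq0$ supported on $B(r)$.
\end{lemma}

\begin{proof}
Put $\tilde c:=c+(\epsilon,\epsilon^2,\dots,\epsilon^m)$. Choose $\epsilon>0$ so
small that for every circuit $h$ of $M$, the number $\tilde ch$ has the sign of the
first nonzero entry of $(ch,h_1,\dots,h_m)$. If $x\neq x(r)$ is feasible for $r$,
then $x-x(r)$ is a conformal positive combination of circuits. Each of them is a
feasible direction at $x(r)$, so it has $\tilde ch>0$. Hence, for every feasible
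$r$, the point $x(r)$ is the unique minimizer of $\tilde cx$.

Let $B(r)$ be a primal and dual feasible basis of this linear program. It stays
primal feasible for $r+Mt$, with basic solution $x(r)+t$. It also stays dual
feasible, since this does not depend on the right-hand side.
\end{proof}

Let $k(r)$ be the number of $e\in B(r)$ with $x_e(r)\leq T$, and put $k(r):=0$ for
infeasible $r$. The columns of $A$ indexed by $B(r)$ have rank $n$. Therefore, for
feasible $r$,
\begin{equation}\label{Rank}
\text{the columns $A_e$ with $x_e(r)>T$ have rank at least $n-k(r)$.}
\end{equation}
The following count resembles Ta-Shma's proof \cite{TS} of the isolation lemma of
\cite{MVV}, with the right-hand side taking the place of the costs.

\begin{lemma}\label{Mean}
Let $\mathcal R$ be a product of intervals of integers, one for each row of $M$,
each with at least $\sigma_0$ elements. Then the mean of $L^{k(r)}$ over
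$r\in\mathcal R$ is at most $4$.
\end{lemma}

\begin{proof}
For a nonempty set $J$ of columns, let $\mathcal R_J$ consist of the feasible
$r\in\mathcal R$ with $J\subseteq B(r)$ and $x_e(r)\leq T$ for all $e\in J$.
Consider the map
$$(r,j)\ \longmapsto\ r':=r+(T+1)\sum_{e\in J}j_eM_e,\qquad
r\in\mathcal R_J,\quad j\in\{0,\dots,s-1\}^J .$$
By Lemma \ref{Basis}, $x_e(r')=x_e(r)+(T+1)j_e$ for $e\in J$. So
$j_e=\lfloor x_e(r')/(T+1)\rfloor$ is determined by $r'$, and then so is $r$. The
map is therefore injective.

Each coordinate of $r'$ differs from that of $r$ by at most
$m\Delta s(T+1)=\sigma_0/(2(n+d))$. There are at most $n+d$ coordinates, so the
number of possible $r'$ is at most
$(1+\frac1{n+d})^{n+d}|\mathcal R|\leq3|\mathcal R|$. It follows that
$|\mathcal R_J|\leq3s^{-|J|}|\mathcal R|$.

Summing over the at most $m^k$ sets $J$ of size $k\geq1$, the fraction of $r$ with
$k(r)=k$ is at most $3(m/s)^k$. The mean is thus at most
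$1+3\sum_{k\geq1}(mL/s)^k=4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Perturbed}]
Infeasible $b$ are recognized by linear programming.

1. For $\nu\in\mathcal N$, use the definitions above with $M=A$ and cost $-\nu w$.
Take $x^\nu:=x(b)$ and write $k_\nu(b)$ for $k(b)$. The point $x^\nu$ is a vertex
of $P$, hence integer, so it is a valid choice in Proposition \ref{Reduction}.

To test a point $y$, apply Lemma \ref{Local} to $\xi(y)$ with zero costs. By Lemma
\ref{Relax}, the set $S'$ is nonempty exactly when $y\in Y$, so the test is correct.
Choose $\nu$ for $y$ by (\ref{Dominate}). Then $x^\nu_e>T$ implies
$\xi_e(y)>m\Gamma$, so by (\ref{Rank}) the test takes $L^{k_\nu(b)}$ times a
polynomial number of steps. Hence the description, and a preimage of any $y$, are
found in polynomial time multiplied by $\sum_{\nu\in\mathcal N}L^{k_\nu(b)}$. The
set $\mathcal N$ does not depend on $b$. By Lemma \ref{Mean}, the mean of this sum
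over $\mathcal B$ is at most $4|\mathcal N|$.

2. Now use $M=\binom Aw$ and the given costs $c$. By total unimodularity the
vertices of $P$ have entries at most $\|b\|_1$, so every $y\in Y$ satisfies
$\|y\|_\infty\leq m\Delta\|b\|_1$. For each integer $y$ in this range such that
$r=(b,y)$ is feasible, compute $\xi:=x(r)$ and apply Lemma \ref{Local}.

To see that this is correct, let $x$ be a cheapest preimage of $y$ in $S$, and let
$x'\in S'$ be given by Lemma \ref{Proximity}. Each entry of $\xi+x-x'$ also lies
between the corresponding entries of $\xi$ and $x$. So this vector is feasible for
$r$, and the optimality of $\xi$ gives $c(x-x')\geq0$. Thus $S'$ contains a cheapest
preimage, and Lemma \ref{Local} returns one.

By (\ref{Rank}), the work for $y$ is $L^{k(b,y)}$ times a polynomial. Put
$U:=\sigma_0+m\Delta\beta$, and apply Lemma \ref{Mean} to
$\mathcal R=\mathcal B\times\{-U,\dots,U\}^d$. It shows that the mean over
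$b\in\mathcal B$ of $\sum_yL^{k(b,y)}$ is at most $4(2U+1)^d$, which is polynomial
in $n,m,\Delta,\beta$.
\end{proof}

\end{document}
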